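# Nonparametric estimation for pure jump Lévy processes sampled with unbounded gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a pure jump Lévy process with finite variation, finite variance and Lévy density $\nu$, such that $g(x)=x\nu(x)$ is square integrable. One path is observed at deterministic times, with arbitrary gaps $\Delta_k$. We give necessary and sufficient conditions on the gaps for $g$ to be consistently estimable in three models: arbitrary jumps, positive jumps, and exponentially decreasing tails. For nondecreasing gaps $\Delta_k\ge1$, the conditions are respectively
$$\liminf_k\frac{\Delta_k}{\ln k}=0,\qquad \sum_k\frac1k\sqrt{\frac{\ln k}{\Delta_k}}=\infty,\qquad \liminf_k\frac{\ln\Delta_k}{\ln k}=0 .$$
For positive jumps, on Sobolev balls with a moment bound, we prove nonasymptotic upper and lower bounds for the minimax risk, which match for sparse schemes. With $n$ observations at regular step $\Delta(n)\ge1$, this risk tends to zero if and only if $\Delta(n)=o((\ln n)^3)$.

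**Keywords.** Irregular sampling. Laguerre basis. Lévy processes. Logarithmic integral. Minimax rates. Subordinators.

## 1. Introduction

When a Lévy process is recorded at discrete times, its jumps are hidden in the increments. Their intensity is usually recovered from empirical characteristic functions (see *e.g.* Neumann and Reiss (2009)). We consider a process $(L_t)$ with
$$\psi_t(u)=\mathbb E(e^{iuL_t})=e^{t\Psi(u)},\qquad \Psi(u)=\int(e^{iux}-1)\nu(x)dx, \tag{1}$$
observed at deterministic times $0=t_0<t_1<t_2<\cdots$. We set $\Delta_k=t_k-t_{k-1}$ and $Z_k=L_{t_k}-L_{t_{k-1}}$. The function to be estimated is $g(x)=x\nu(x)$.

Comte and Genon-Catalot (2010) built two estimators of $g$ for irregular schemes whose mean gap tends to zero, and examined which sequences $\Delta_k=k^{-\beta}$ satisfy their conditions. Bec and Lacour (2015) studied pointwise estimation, also at high frequency. Kappus (2015) allowed any bounded sequence of gaps. Her risk bounds involve $\sum_k\Delta_k|\psi_{\Delta_k}(u)|^2$, and she proved matching lower bounds when $\psi_1$ decays polynomially.

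Large gaps have been studied for regularly sampled compound Poisson processes, following Duval and Hoffmann (2011). The estimator of Duval and Kappus (2019) allows the step to grow like a small multiple of $\ln n$. In the other direction, Duval (2014) showed that consistent estimation fails when the step grows faster than the square root of the time horizon. She also obtained indistinguishability results for polynomially growing steps by matching moments.

Here we ask which sequences $(\Delta_k)$ allow $g$ to be recovered by some estimator. To our knowledge, this has not been characterized before.

One might expect gaps of order $\ln k$ to be the limit, since beyond this order the series $\sum_k\Delta_k|\psi_{\Delta_k}(u)|^2$ converges at every $u\neq0$. This is correct for arbitrary jumps, but false for subordinators. Under the assumptions of Section 2, all subordinators can be recovered from gaps $(\ln k)^3(\ln\ln k)^2$, and this fails if the exponent $2$ is increased.

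The exponent $3$ has a simple origin. With $n$ gaps equal to $\Delta\ge\ln n$, the Fourier transform of $g$ is known to within a negative power of $n$ on a window of width about $\sqrt{\ln n/\Delta}$. For positive jumps, this transform is analytic in a half-plane. What matters is then the width of the window times the logarithm of the precision, that is, $(\ln n)^{3/2}/\sqrt\Delta$.

The analytic tools are classical. They are the logarithmic integral of Szegő and Krein and outer functions (see Garnett (1981)). Analytic continuation from a neighbourhood of the origin was used in deconvolution by Meister (2007). For the Laguerre basis in inverse problems, see Comte and Genon-Catalot (2018).

Section 2 gives the notations. Section 3 characterizes the admissible schemes. Estimators are built in Section 4, and minimax bounds are given in Section 5. Section 6 deals with noisy observations and Section 7 concludes. Proofs are gathered in Section 8, and two auxiliary lemmas in the Appendix.

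## 2. Notations and preliminary assumptions

We write $f^*(u)=\int e^{iux}f(x)dx$, and $\|f\|$, $\|f\|_1$ for the $\mathbb L^2$ and $\mathbb L^1$ norms. Functions on $\mathbb R_+$ are extended by zero. The constant $C$ may change from line to line, and $\asymp$ denotes equality up to constant factors.

Let $\mathcal G$ be the set of functions $g=x\nu$, with $\nu\ge0$, which satisfy

(H1) $\|g\|_1<\infty$,

(H2) $m_2:=\int x^2\nu(x)dx<\infty$,

(H3) $\|g\|<\infty$.

These are the assumptions of Comte and Genon-Catalot (2010, Section 5). We also consider
$$\mathcal G_+=\{g\in\mathcal G:\ g=0\text{ on }(-\infty,0)\},\qquad 
\mathcal G_{\exp}=\Big\{g\in\mathcal G:\ \int e^{\epsilon|x|}g^2(x)dx<\infty\text{ for some }\epsilon>0\Big\}.$$
For $K\ge1$, let $\mathcal G(K)=\{g\in\mathcal G:\|g\|_1\le K,\ m_2\le K\}$. For $g\in\mathcal G(K)$, formula (1) gives
$$\mathbb E(Z_ke^{iuZ_k})=\Delta_kg^*(u)\psi_{\Delta_k}(u),\qquad \mathbb E(Z_k^2)\le K\Delta_k+K^2\Delta_k^2, \tag{2}$$
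$$|g^*(u)|\le K,\qquad|\Psi(u)|\le K|u|,\qquad |\psi_t(u)|^2\ge e^{-Ktu^2}. \tag{3}$$

The sampling scheme enters through two quantities, defined for $n\le\infty$ and $v>0$:
$$W_n(v)=\sum_{k\le n}\Delta_ke^{-v\Delta_k},\qquad S_n=\int_0^1\ln\big(1+W_n(u^2)\big)du .$$
Clearly $S_n\uparrow S_\infty$. As $W_n$ is nonincreasing, a change of variable shows that, for $\lambda>0$,
$$\min(1,\lambda^{-1/2})\,S_n\le\int_0^1\ln\big(1+W_n(\lambda u^2)\big)du\le\max(1,\lambda^{-1/2})\,S_n. \tag{4}$$
Finally, $\mathbb P_g$ denotes the law of the whole sequence $(Z_k)_{k\geq1}$.

## 3. Admissible sampling schemes

We call $(\Delta_k)$ *admissible* for a class $\mathcal F$ if there are estimators $\hat g_n$, based on $Z_1,\dots,Z_n$, such that $\|\hat g_n-g\|\to0$ almost surely and in quadratic mean for every $g\in\mathcal F$.

**Theorem 3.1.** *Let $(\Delta_k)$ be any sequence of positive numbers.*

*(a) It is admissible for $\mathcal G$ if and only if $W_\infty(v)=\infty$ for all $v>0$.*

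*(b) It is admissible for $\mathcal G_+$ if and only if*
$$S_\infty=\int_0^1\ln\Big(1+\sum_{k\ge1}\Delta_ke^{-\Delta_ku^2}\Big)du=\infty .$$

*(c) It is admissible for $\mathcal G_{\exp}$ if and only if $\sum_k\Delta_k(1+\Delta_k)^{-q}=\infty$ for all $q>0$.*

*In each case, if the condition fails, the class contains $g_0\ne g_1$ such that $\mathbb P_{g_0}$ and $\mathbb P_{g_1}$ are equivalent. They can be taken to be compound Poisson, with bounded Lévy densities having moments of all orders.*

Thus admissibility is equivalent to the pairwise singularity of the laws $\mathbb P_g$. When it fails, no estimator is consistent on the class, even in probability.

For bounded gaps, all three conditions reduce to $t_n\to\infty$. For large gaps, the integral $S_n$ can be replaced by a sum.

**Proposition 3.1.** *If $1\le\Delta_1\le\dots\le\Delta_n$, then, with numerical constants,*
$$1+S_n\asymp1+\sum_{k\le n}\frac1k\min\Big(1,\sqrt{\frac{\ln k}{\Delta_k}}\Big).$$
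*For an infinite nondecreasing sequence with $\Delta_1\geq1$, the conditions of Theorem 3.1 become*
$$\text{(a) }\liminf_k\frac{\Delta_k}{\ln k}=0,\qquad\text{(b) }\sum_k\frac1k\sqrt{\frac{\ln k}{\Delta_k}}=\infty,\qquad\text{(c) }\liminf_k\frac{\ln\Delta_k}{\ln k}=0.$$

The conditions do not depend on finitely many gaps. Table 1 gives examples.

| $\Delta_k$ for large $k$ | $\mathcal G$ | $\mathcal G_+$ | $\mathcal G_{\exp}$ |
|---|---|---|---|
| $k^{-\beta}$, $\beta>1$ | no | no | no |
| $k^{-\beta}$, $0\le\beta\le1$ | yes | yes | yes |
| $(\ln k)^\beta$, $0<\beta<1$ | yes | yes | yes |
| $(\ln k)^\beta$, $1\le\beta\le3$ | no | yes | yes |
| $(\ln k)^3(\ln\ln k)^\beta$, $0<\beta\le2$ | no | yes | yes |
| $(\ln k)^3(\ln\ln k)^\beta$, $\beta>2$ | no | no | yes |
| $k^\beta$, $\beta>0$ | no | no | no |

Table 1. Admissibility of some sampling schemes.

## 4. Estimators for an arbitrary scheme and a fixed dimension

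In this section, $n<\infty$ and $K\ge1$ are fixed.

### 4.1. A penalized estimator

Summing (2) over very different gaps may cause cancellations, because the $\psi_{\Delta_k}(u)$ have different phases. We therefore use, at each frequency, a single group of nearly equal gaps. For $u\in\mathbb R$ and $j\geq0$, set
$$h=\frac1{2K(1+|u|)},\quad I_j=\{k\le n:\ jh<\Delta_k\le(j+1)h\},\quad T_j=\sum_{k\in I_j}\Delta_k,\quad F_j=\frac{T_je^{-jhKu^2}}{1+jh}.$$
Let $j(u)$ be the smallest maximizer of $F_j$. We define $\hat G(u)$ as the projection on the disc $\{|z|\le K\}$ of
$$\sum_{k\in I_{j(u)}}Z_ke^{iuZ_k}\Big/\sum_{k\in I_{j(u)}}\Delta_ke^{iuZ_k}, \tag{5}$$
with $\hat G(u)=0$ if the denominator vanishes. This is a ratio estimator of the type used by Kappus (2015), with deterministic weights equal to $0$ or $1$.

Let $\mathbb H$ be a real Hilbert space continuously embedded in $\mathbb L^2(\mathbb R)$. We set
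$$w_n(u)=\frac{u^4}{(1+u^2)^3}W_n(2Ku^2),\qquad 
\tilde g=\arg\min_{f\in\mathbb H}\Big\{\int w_n|f^*-\hat G|^2+\|f\|_{\mathbb H}^2\Big\}. \tag{6}$$
The weight $w_n$ is bounded and integrable. Hence the minimizer exists, is unique, and depends continuously on $\hat G\in\mathbb L^2(w_n)$. Its error is measured in the norm
$$N_n(f)^2=\int w_n|f^*|^2+\|f\|^2_{\mathbb H}.$$

**Proposition 4.1.** *If $g\in\mathcal G(K)\cap\mathbb H$, then $\mathbb E\big(N_n(\tilde g-g)^2\big)\le CK^2+\|g\|_{\mathbb H}^2$, where $C$ is a numerical constant.*

### 4.2. Positive jumps

We now take $\mathbb H=\mathbb L^2(\mathbb R_+)$. Let $\ell_j(x)=\sqrt2\,\mathrm L_j(2x)e^{-x}$, $j\ge0$, be its Laguerre basis, where $\mathrm L_j$ is the $j$-th Laguerre polynomial. We write $f_D$ for the orthogonal projection of $f$ on the span of $\ell_0,\dots,\ell_{D-1}$. The estimator is $\tilde g_D$.

**Proposition 4.2.** *Let $\kappa=1/(3\pi\sqrt{2K})$. There is a numerical constant $C$ such that, for all $f\in\mathbb L^2(\mathbb R_+)$ and all $D$,*
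$$\|f_D\|^2\le C\,4^De^{-\kappa S_n}N_n(f)^2. \tag{7}$$
*Consequently, for $g\in\mathcal G_+\cap\mathcal G(K)$,*
$$\mathbb E(\|\tilde g_D-g\|^2)\le\|g-g_D\|^2+C(K^2+\|g\|^2)\,4^De^{-\kappa S_n}. \tag{8}$$

To evaluate the bias, let $a>0$, $p\ge2$, $Q>0$, and define
$$\mathcal C_+=\Big\{g\in\mathcal G_+:\ \int(1+u^2)^a|g^*(u)|^2du\le Q,\ \ \int_0^\infty(1+x)^{p-1}g(x)dx\le K\Big\},$$
$$\gamma=\frac{4a(p-1)}{2a+4p-3}.$$
The second constraint bounds the $p$-th moment of $\nu$ and implies $\mathcal C_+\subset\mathcal G(K)$. For $p=2$, we have $\gamma=4a/(2a+5)$.

**Proposition 4.3.** *For $g\in\mathcal C_+$, we have $\|g-g_D\|^2\le C(1+D)^{-\gamma}$, where $C$ depends only on $a,p,Q,K$.*

## 5. Minimax rates and adaptive estimator

Let $R_n=\inf_{\hat g}\sup_{g\in\mathcal C_+}\mathbb E_g(\|\hat g-g\|^2)$, where the infimum is over all estimators based on $Z_1,\dots,Z_n$.

**Theorem 5.1.** *There are constants $c_0\in(0,1]$ and $C$, depending only on $a,p,Q,K$, such that, for all $n$ and all positive $\Delta_1,\dots,\Delta_n$,*
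$$\frac{(1+S_n)^{-\gamma}}{C\,(1+W_n(c_0))^2}\ \le\ R_n\ \le\ C\,(1+S_n)^{-\gamma}.$$
*The upper bound is achieved by $\tilde g_D$ with $D=\lfloor\kappa S_n/2\rfloor$.*

This estimator depends on $K$, but not on $a$, $p$ or $Q$. The two bounds have the same order whenever $W_n(c_0)$ stays bounded. This holds for every fixed sequence with $\Delta_k/\ln k\to\infty$, and for a regular step $\Delta\ge(2/c_0)\ln n$. Proposition 3.1 then gives Table 2.

| Sampling scheme | Exact order of $R_n$ |
|---|---|
| $\Delta_k=\Delta$, with $(2/c_0)\ln n\le\Delta\le(\ln n)^3$ | $\big(\Delta/(\ln n)^3\big)^{\gamma/2}$ |
| $\Delta_k=(\ln k)^\beta$ for large $k$, $1<\beta<3$ | $(\ln n)^{-\gamma(3-\beta)/2}$ |
| $\Delta_k=(\ln k)^3$ for large $k$ | $(\ln\ln n)^{-\gamma}$ |

Table 2. Minimax rates on $\mathcal C_+$ for sparse schemes.

The criterion for uniform consistency needs no restriction on the scheme.

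**Corollary 5.1.** *Let the gaps be arbitrary, and possibly depend on $n$. Then $R_n\to0$ if and only if $S_n\to\infty$. For a regular step $\Delta(n)\ge1$, this holds if and only if $\Delta(n)=o((\ln n)^3)$.*

## 6. Noisy observations

For $\mathcal G_+$ and $\mathcal G_{\exp}$, only frequencies close to zero are needed. As a result, a known noise of any fixed size does not change the conclusions, even if its characteristic function has compact support.

**Proposition 6.1.** *Assume that $\Delta_k\ge1$ for all $k$, and that we observe $U_k=L_{t_k}+\delta\varepsilon_k$, $k\ge0$. Here $\delta$ is fixed and known, and the $\varepsilon_k$ are i.i.d., independent of $(L_t)$, with a known law of finite variance. Then the criteria (b) and (c) of Theorem 3.1, the bounds on $R_n$ in Theorem 5.1, and Corollary 5.1 remain valid. The constants now also depend on the law of $\delta\varepsilon_1$.*

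## 7. Concluding remarks

We have characterized the deterministic schemes that allow consistent estimation of $g$ in three models. For positive jumps, the single quantity $S_n$ decides whether consistency is possible, and gives the minimax rate for sparse schemes. The two subordinators built for Theorem 3.1(b) have the same cumulants of all orders. The obstruction is thus a quantitative form of indeterminacy in the Stieltjes moment problem.

Some questions are left open. The upper bound of Theorem 5.1 is not claimed to be sharp when $W_n(c_0)$ is large, in particular for bounded gaps. Finite variance is essential to our argument, through (3). Unknown noise distributions are not treated.

## 8. Proofs

### 8.1. Proof of Proposition 3.1

Let $r_k=\min(1,\sqrt{\ln k/\Delta_k})$ and $\Sigma_n=\sum_{k\le n}r_k/k$. For $0<u<1$, set $H(u)=\sum_{k\le n}k^{-1}\mathbf 1_{r_k>u}$, so that $\int_0^1H=\Sigma_n$. Let $k(u)$ be the largest $k\le n$ with $r_k>u$, and $k(u)=1$ if there is none.

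We have $r_1=0$, and $r_j\ge r_k/\sqrt2$ for $\sqrt k\le j\le k$. Therefore
$$H(u)\le\ln k(u),\qquad H(u/\sqrt2)\ge\tfrac12\ln k(u)-1 ,$$
and $1+\Sigma_n\asymp1+\int_0^1\ln k(u)du$.

If $k=k(u)\ge2$, then $\Delta_ku^2<\ln k$, so that $W_n(u^2/2)\ge ke^{-\Delta_ku^2/2}\ge\sqrt k$. For $k>k(u)$, we have $\Delta_ku^2\ge\ln k$, which gives
$$W_n(3u^2)\le u^{-2}\sum_{k\le n}e^{-2\Delta_ku^2}\le u^{-2}(k(u)+1).$$
Taking logarithms, integrating and using (4) proves the first assertion.

For (b), it remains to remove the minimum. This is immediate if $r_k<1$ for large $k$. Otherwise $r_k=1$ for infinitely many $k$. For these $k$, the sums $\sum_{\sqrt k\le j\le k}r_j/j$ are unbounded, so both series diverge.

For (a) and (c), monotonicity shows that the series of Theorem 3.1 are at least $ke^{-v\Delta_k}$ and $k(1+\Delta_k)^{-q}$ respectively, for every $k$. They are thus infinite when the corresponding lower limit is zero. If that limit is positive, they converge for $v$ or $q$ large enough. □

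### 8.2. Proof of Proposition 4.1

Fix $u\ne0$ and $j=j(u)$. Let $\hat d$ be the denominator of (5) and $d=\mathbb E(\hat d)$. For $k\in I_j$, we have $\psi_{\Delta_k}(u)=\psi_{jh}(u)e^{z_k}$ with $|z_k|\le1/2$, by (3). Since $\operatorname{Re}e^{z_k}\ge1/2$,
$$|d|^2\ge\tfrac14T_j^2e^{-jhKu^2}.$$
By (2), $\xi=\sum_{k\in I_j}(Z_k-\Delta_kg^*(u))e^{iuZ_k}$ is a sum of independent centered variables. Using $\Delta_k\le1+jh$, we get
$$\mathbb E|\xi|^2\le6K^2(1+jh)T_j,\qquad\mathbb E|\hat d-d|^2\le(1+jh)T_j .$$
If $|\hat d|\ge|d|/2$, then $|\hat G(u)-g^*(u)|\le2|\xi|/|d|$. Otherwise, $|\hat G(u)-g^*(u)|\le2K\le4K|\hat d-d|/|d|$. It follows that
$$\mathbb E|\hat G(u)-g^*(u)|^2\le160K^2/F_j .$$
The index $j$ maximizes $F_j$, and $h\le1$. Hence
$$W_n(2Ku^2)\le F_j\sum_{l\ge0}(1+l)e^{-lhKu^2}\le F_j\Big(1+\frac1{hKu^2}\Big)^2\le9F_j\frac{(1+u^2)^2}{u^4}.$$
Therefore $\mathbb E\int w_n|\hat G-g^*|^2\le CK^2\int(1+u^2)^{-1}du$.

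Let $J$ be the quadratic functional minimized in (6). By Pythagoras' theorem, $J(g)=J(\tilde g)+N_n(\tilde g-g)^2$. Thus $N_n(\tilde g-g)^2\le J(g)$, and we take expectations. □

### 8.3. Proof of Proposition 4.2

Let $f=\sum_ja_j\ell_j\neq0$. The function $\Gamma(\zeta)=\sum_ja_j\zeta^j$ belongs to the Hardy space $H^2$ of the unit disc.

Parametrize the circle by $\zeta(u)=(u-i)/(u+i)$. The uniform probability on the circle becomes $d\tau=du/(\pi(1+u^2))$. Since $\ell_j^*(u)=\sqrt2\,\zeta(u)^j/(1-iu)$, the boundary values of $\Gamma$ are $(1-iu)f^*(u)/\sqrt2$. Thus
$$\int|\Gamma|^2(1+w_n)d\tau=\frac1{2\pi}\int|f^*|^2(1+w_n)du\le N_n(f)^2.$$

For an $H^2$ function, $\ln|\Gamma|$ is bounded above by the Poisson integral of its boundary values (Garnett (1981), Chapter II). For $|\zeta|=1/2$, the Poisson kernel $P_\zeta$ lies between $1/3$ and $3$. By Jensen's inequality,
$$\begin{aligned}\ln|\Gamma(\zeta)|^2&\le\int P_\zeta\ln\big(|\Gamma|^2(1+w_n)\big)d\tau-\int P_\zeta\ln(1+w_n)d\tau\\&\le\ln\big(3N_n(f)^2\big)-\frac1{3\pi}\int_0^1\ln(1+w_n(u))du .\end{aligned}$$
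On $(0,1)$, we have $1+w_n(u)\ge(u^4/8)(1+W_n(2Ku^2))$. By (4), the last integral is at least $S_n/\sqrt{2K}-7$. Moreover,
$$\|f_D\|^2\le4^D\sum_ja_j^24^{-j}\le4^D\max_{|\zeta|=1/2}|\Gamma(\zeta)|^2.$$
This proves (7).

For (8), write $\|\tilde g_D-g\|^2=\|g-g_D\|^2+\|(\tilde g-g)_D\|^2$, and apply (7) and Proposition 4.1. □

### 8.4. Proof of Proposition 4.3

We may assume $D\ge1$. Define $m,X\ge1$ by
$$m^2X=D,\qquad X^{p-1}=m^{a+1/2}.$$
Then $m^{-2a}=D^{-\gamma}$. Fix an integer $r\ge a/2$, and a kernel $\vartheta\in C_c^\infty(0,1)$ with integral one whose moments of orders $1,\dots,2r$ vanish. Let $\vartheta_m(x)=m\vartheta(mx)$. Take $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,2]$, and set
$$f(x)=\chi(x/X)\,(g\star\vartheta_m)(x).$$
This function belongs to $C_c^\infty(0,\infty)$.

As $|1-\vartheta^*(u)|\le C|u|^a$, we have $\|g-g\star\vartheta_m\|\le Cm^{-a}$. For $x\ge2X$, the convolution involves only the values of $g$ on $[X,\infty)$. Young's inequality gives
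$$\|g\star\vartheta_m-f\|\le\|\vartheta_m\|\int_X^\infty g\le Cm^{1/2}X^{1-p}=Cm^{-a}.$$

The symmetric operator $\mathcal Af=-(xf')'+xf$ satisfies $\mathcal A\ell_j=(2j+1)\ell_j$. Its $r$-th power has order $2r$, and polynomial coefficients of degree at most $r$. The function $f$ is supported in $[0,CX]$. By the Sobolev bound, its derivatives of order at most $2r$ have $\mathbb L^2$ norm at most $Cm^{2r-a}$. Hence
$$\|f-f_D\|\le D^{-r}\|\mathcal A^rf\|\le CD^{-r}X^rm^{2r-a}=Cm^{-a}.$$
We conclude with $\|g-g_D\|\le\|g-f\|+\|f-f_D\|$. □

### 8.5. Proof of Theorem 3.1

**Sufficiency.** For each integer $K\geq1$, let $\mathbb H_K$ be $\mathbb L^2(\mathbb R)$ in case (a), $\mathbb L^2(\mathbb R_+)$ in case (b), and $\mathbb L^2(e^{|x|/K}dx)$ in case (c). Let $w_\infty=\lim_nw_n$. We first show that
$$f\in\mathbb H_K\ \text{ and }\ \int w_\infty|f^*|^2<\infty\quad\Longrightarrow\quad f=0. \tag{9}$$

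In case (a), $w_\infty(u)=\infty$ for all $u\ne0$. In case (b), letting $n\to\infty$ in (7) gives $f_D=0$ for every $D$.

In case (c), $f^*$ is analytic in a strip. If $f\ne0$, there are $r\geq0$ and $c,u_1>0$ such that $|f^*(u)|\ge cu^r$ on $(0,u_1)$. Then, for some $c',c''>0$,
$$\int w_\infty|f^*|^2\ge c'\sum_k\Delta_k\int_0^{u_1}u^{2r+4}e^{-2K\Delta_ku^2}du\ge c''\sum_k\Delta_k(1+\Delta_k)^{-r-5/2}=\infty.$$
This proves (9).

Let $\Pi_K$ be the projection on the first $K$ vectors of a fixed orthonormal basis of $\mathbb L^2(\mathbb R)$. We claim that, for fixed $K$,
$$\epsilon_n(K):=\sup\{\|\Pi_Kf\|^2:\ f\in\mathbb H_K,\ N_n(f)\le1\}\longrightarrow0 .$$
If not, there are functions $f^{(n)}$ with $N_n(f^{(n)})\le1$ which converge weakly in $\mathbb H_K$, along a subsequence, to some $f$ with $\Pi_Kf\ne0$. The norms $N_n$ increase with $n$ and are weakly lower semicontinuous. Hence $N_n(f)\le1$ for all $n$. By monotone convergence, this contradicts (9).

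Choose an increasing sequence $(n_K)$ with $\epsilon_{n_K}(K)\le2^{-K}$. Let $\tilde g^{(K)}$ be the estimator (6) built with $K$, $\mathbb H_K$ and the first $n_K$ observations. Set $\hat g_n=\Pi_K\tilde g^{(K)}$ for $n_K\le n<n_{K+1}$.

Any $g$ in the class belongs to $\mathcal G(K)\cap\mathbb H_K$ for large $K$, and $\|g\|_{\mathbb H_K}$ is nonincreasing in $K$. For such $K$, Proposition 4.1 gives
$$\mathbb E\|\Pi_K\tilde g^{(K)}-\Pi_Kg\|^2\le2^{-K}\big(CK^2+\|g\|_{\mathbb H_K}^2\big).$$
The right-hand side is summable and $\Pi_Kg\to g$. Thus $\hat g_n\to g$ almost surely and in quadratic mean.

**Necessity.** Assume that the condition fails. Take a smooth nonzero $\nu_\circ\ge0$ supported in $[1,2]$, and $c>0$ satisfying (13) in the Appendix. Write $v=\min(u^2,1)$. We look for a nonzero real Schwartz function $\rho$, with zero integral, such that
$$\int|\rho^*(u)|^2\,v^{-7}\,W_\infty(cv)^3du<\infty. \tag{10}$$

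In case (a), multiply $\nu_\circ$ by a large constant, so that (13) holds for some $c$ with $W_\infty(c)<\infty$. Any $\rho$ with $\rho^*$ supported in $\{1\le|u|\le2\}$ is then suitable.

In case (c), $W_\infty(cv)\le Cv^{-q}$ for some integer $q$. Take for $\rho$ the derivative of order $7+3q$ of a nonzero function of $C_c^\infty(1,2)$.

In case (b), $S_\infty<\infty$ implies that $W_\infty$ is finite on $(0,\infty)$. For $n\le\infty$ and $0<s\le1$, set
$$\omega_n(s)=s^{-1/2}+7\ln(1/s)+\tfrac32\ln\big(1+W_n(cs^2)\big). \tag{11}$$
This function is nonincreasing, and it is integrable by (4). Let $\mathcal T$ be the operator of Lemma 9.2, built with any allowed $\omega\ge\omega_n$. Part (i) of that lemma gives
$$\int|(\mathcal Tf)^*(u)|^2\,v^{-7}\,W_n(cv)^3du\le2\pi\,(1+W_n(c))^3\,\|f\|^2. \tag{12}$$
Take $n=\infty$ and $\rho=\mathcal Tf$, with $f\in C_c^\infty(1,2)$ nonzero. Then $\rho$ is supported in $\mathbb R_+$ and satisfies (10).

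In all three cases, set $\nu_0=\nu_\circ+2|\rho|$ and $\nu_1=\nu_0+\rho$. The functions $x\nu_0$ and $x\nu_1$ are distinct and belong to the class. Since $\nu_0$ and $\nu_1$ are integrable and vanish on the same set, the two laws of $Z_k$ are equivalent for each $k$. By Lemma 9.1 and (10), their total variation distances are summable.

Kakutani's (1948) theorem states that products of equivalent laws are equivalent when the squared Hellinger distances are summable. These are bounded by the total variation distances, so $\mathbb P_{g_0}$ and $\mathbb P_{g_1}$ are equivalent. No sequence of estimators can then converge in probability to $g_0$ under one law and to $g_1$ under the other. □

### 8.6. Proof of Theorem 5.1 and Corollary 5.1

With $D=\lfloor\kappa S_n/2\rfloor$, we have $4^De^{-\kappa S_n}\le e^{-(1-\ln2)\kappa S_n}$. The upper bound follows from (8) and Proposition 4.3.

For the lower bound, we hide a narrow oscillation far from the origin.

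**Step 1. Parameters.** Fix a smooth nonzero $\nu_\circ\ge0$ supported in $[1,2]$, such that $2x\nu_\circ\in\mathcal C_+$. Let $c_0\in(0,1]$ satisfy (13), and use (11) with $c=c_0$. By (4), $\int_0^1\omega_n\le9+\frac32c_0^{-1/2}S_n$. Adding a nonnegative constant to $\omega_n$, we get a function $\omega$ with
$$\sigma:=\int_0^1\omega=C_0(1+S_n),$$
where $C_0$ is a large constant to be chosen. Let $B$, $\Theta$, $\mathcal T$ and $C_1$ be given by Lemma 9.2. Define $m$ and $X$ by
$$m^2X=4C_1\sigma,\qquad X^{p-1}=m^{a+1/2}.$$
Both are positive powers of $4C_1\sigma$, and $m^{-2a}\asymp\sigma^{-\gamma}$. We take $C_0$ large enough that $m,X\ge8$. On $\{|u|\ge m\}$, the function $B$ is purely imaginary and $|B'|\le X/4$.

**Step 2. The perturbation.** Fix a nonzero real Schwartz function $\phi$ with $\phi^*$ supported in $\{1\le|u|\le2\}$. Set
$$f(x)=\frac1{2\pi}\int e^{imy(X-x)+B(my)}\phi^*(y)dy .$$
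Then $f$ is a real Schwartz function, $\mathcal Tf(x)=\phi(m(x-X))$, and $\|f\|=m^{-1/2}\|\phi\|$.

Let $x\le2$, so that $X-x\ge(X+|x|)/2$. The exponent above equals $im(X-x)\Phi(y)$, with the real phase
$$\Phi(y)=y+\frac{B(my)}{im(X-x)}.$$
On the support of $\phi^*$, we have $\Phi'\ge1/2$. By Lemma 9.2(iii), each derivative of $\Phi$ is bounded there by a constant depending only on its order. Repeated integration by parts gives, for all $k$ and $N$,
$$|f^{(k)}(x)|\le C_{k,N}\,m^k\,\big(m(X+|x|)\big)^{-N},\qquad x\le2 .$$

Let $\eta$ be a fixed smooth function with $0\le\eta\le1$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Every Schwartz seminorm of $(1-\eta)f$ is $O(\sigma^{-N})$ for every $N$. Applying $\mathcal T$, and then the change of variable $y=m(x-X)$, costs only powers of $\sigma$ in these bounds. Therefore
$$\mathcal T(\eta f)(x)=\tilde\phi(m(x-X)),$$
where $\tilde\phi\to\phi$ in the Schwartz space as $\sigma\to\infty$, uniformly in $\omega$. Moreover, $\mathcal T(\eta f)$ vanishes on $(-\infty,1]$ and has zero integral.

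**Step 3. Two hypotheses.** Let $E(y)=A(1+y^2)^{-p-1}$, where the constant $A$ is such that $|\tilde\phi|\le E$. For $\theta\in\{0,1\}$ and $\epsilon>0$, set
$$\nu_\theta(x)=\nu_\circ(x)+\epsilon\,\frac{m^{1/2-a}}{X}\Big[\eta(x+1)E(m(x-X))+\theta\,\tilde\phi(m(x-X))\Big].$$
Both functions vanish on $(-\infty,0]$ and are at least $\nu_\circ$. The functions $g_\theta=x\nu_\theta$ can be written
$$g_\theta(x)=x\nu_\circ(x)+\epsilon\,m^{1/2-a}H_\theta(m(x-X)),$$
$$H_\theta(y)=\Big(1+\frac y{mX}\Big)\Big[\eta\Big(X+1+\frac ym\Big)E(y)+\theta\tilde\phi(y)\Big].$$
Each derivative of $H_\theta$ is bounded by a constant times $(1+|y|)^{-2p-1}$. Hence the Sobolev integral of $g_\theta-x\nu_\circ$ is at most
$$\epsilon^2\int(1+y^2)^a|H^*_\theta(y)|^2dy\le C\epsilon^2,$$
and
$$\int_0^\infty(1+x)^{p-1}|g_\theta-x\nu_\circ|\,dx\le C\epsilon\,m^{-1/2-a}X^{p-1}=C\epsilon .$$
Thus $g_0,g_1\in\mathcal C_+$ when $\epsilon$ is below a fixed constant. For $C_0$ large enough, we also have
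$$\|g_1-g_0\|=\epsilon\,m^{-a}\|H_1-H_0\|\ge\tfrac12\epsilon\,m^{-a}\|\phi\|.$$

**Step 4. Conclusion.** The difference $\rho=\nu_1-\nu_0$ equals $\mathcal T(\epsilon m^{1/2-a}X^{-1}\eta f)$, and the argument of $\mathcal T$ has $\mathbb L^2$ norm at most $C\epsilon$. As $\rho$ is supported in $[1,\infty)$,
$$\|(1+|x|)\rho\|_1\le2\|g_1-g_0\|_1\le C\epsilon.$$
By Lemma 9.1 and (12), the two laws $P_0,P_1$ of $(Z_1,\dots,Z_n)$ satisfy $\|P_1-P_0\|_{TV}\le C\epsilon(1+W_n(c_0))$.

Choose $\epsilon=\epsilon_0/(1+W_n(c_0))$, with $\epsilon_0$ small enough that $\int\min(dP_0,dP_1)\ge1/2$. For any estimator $\hat g$,
$$\max_\theta\mathbb E_{g_\theta}\|\hat g-g_\theta\|^2\ge\frac14\|g_1-g_0\|^2\int\min(dP_0,dP_1)\ge\frac{\epsilon^2\sigma^{-\gamma}}{C}.$$
This proves the theorem.

For the corollary, $S_n\to\infty$ implies $R_n\to0$. Conversely, $\sqrt{c_0}\ln(1+W_n(c_0))\le S_n$. So if $S_n$ is bounded along a subsequence, $R_n$ is bounded away from zero along it. For a regular step $\Delta\geq1$, Proposition 3.1 gives
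$$1+S_n\asymp1+\min\big(\ln n,\ (\ln n)^{3/2}\Delta^{-1/2}\big),$$
which yields the last assertion. □

### 8.7. Proof of Proposition 6.1

Adding an independent noise preserves the equivalence of laws and does not increase total variation distances. The negative results are therefore unchanged.

For the positive ones, let $V_k=U_k-U_{k-1}$, and let $\varphi$ be the characteristic function of $\delta(\varepsilon_1-\varepsilon_0)$. Choose $u_0\in(0,1]$ such that $\varphi\ge1/2$ on $[-u_0,u_0]$. On this interval, $\alpha=-i\varphi'/\varphi$ is bounded, and
$$\mathbb E\big[(V_k-\alpha(u))e^{iuV_k}\big]=\Delta_kg^*(u)\psi_{\Delta_k}(u)\varphi(u)=\Delta_kg^*(u)\,\mathbb E(e^{iuV_k}).$$
In (5), replace the factor $Z_k$ by $V_k-\alpha(u)$, and $e^{iuZ_k}$ by $e^{iuV_k}$. In (6), replace $w_n$ by $w_n\mathbf 1_{[-u_0,u_0]}$.

In Section 8.2, $d$ is now multiplied by $\varphi(u)\ge1/2$. The summands are $1$-dependent, which multiplies the variance bounds by at most $3$. As $\Delta_k\ge1$, we have $\mathbb E|V_k-\alpha(u)-\Delta_kg^*(u)|^2\le CK^2\Delta_k^2$. Hence Proposition 4.1 holds, with $C$ depending on the noise.

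By monotonicity of $W_n$, we have $\int_0^{u_0}\ln(1+w_n)\ge u_0S_n/\sqrt{2K}-7$. So Proposition 4.2 holds with $u_0\kappa$ in place of $\kappa$. The proof of (9) in case (c) uses only a neighbourhood of zero. The remaining arguments apply as they stand. □

## 9. Appendix

Let $\nu_\circ\ge0$ be smooth, nonzero and supported in $[1,2]$. The function $u\mapsto\int(1-\cos ux)\nu_\circ(x)dx$ is continuous, positive for $u\neq0$, of order $u^2$ at zero, and has a positive limit at infinity. Hence there is $c>0$ such that
$$\int(1-\cos ux)\nu_\circ(x)dx\ge3cv\quad\text{for all }u,\qquad\text{where } v=\min(u^2,1). \tag{13}$$
We write $\|\cdot\|_{TV}$ for the total variation norm of a signed measure.

**Lemma 9.1.** *Let $\nu_0,\nu_1\ge\nu_\circ$ be integrable, and assume that $\rho=\nu_1-\nu_0$ is a Schwartz function with zero integral. Let $\mu_t^0,\mu_t^1$ be the corresponding laws of $L_t$. Then, for $n\le\infty$,*
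$$\sum_{k\le n}\|\mu^1_{\Delta_k}-\mu^0_{\Delta_k}\|_{TV}\le C\Big(\|(1+|x|)\rho\|_1\int|\rho^*(u)|^2\,v^{-7}\,W_n(cv)^3du\Big)^{1/3},$$
*where $C$ depends only on $\nu_\circ$ and $c$.*

*Proof.* For $\theta\in[0,1]$, let $\mu_t^\theta$ be the law associated with $\nu_0+\theta\rho$. Let $\mu_t^\circ$ be the law associated with $\nu_\circ$. These laws are exponentials in the convolution algebra of finite measures. Since $\int\rho=0$, we have $\partial_\theta\mu_t^\theta=t\,\rho\star\mu_t^\theta$. Each $\mu_t^\theta$ is the convolution of $\mu_t^\circ$ with a probability measure, so
$$\|\mu_t^1-\mu_t^0\|_{TV}\le t\,\|\rho\star\mu_t^\circ\|_1 .$$
Optimizing $\|f\|_1\le\sqrt{2R}\,\|f\|+R^{-1}\|xf\|_1$ over $R$ gives $\|f\|_1^3\le C\|f\|^2\|xf\|_1$. With $M=\|(1+|x|)\rho\|_1$, Parseval's formula and (13) yield
$$\|\rho\star\mu_t^\circ\|_1^3\le CM(1+t)\int|\rho^*(u)|^2e^{-6ctv}du .$$
For $j\geq0$, let $\tau_j$ be the sum of the gaps $\Delta_k$, $k\le n$, that lie in $[j,j+1)$. Since $\tau_je^{-c(j+1)v}\le W_n(cv)$ and $v\le1$,
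$$\tau_j^3e^{-6cjv}\le e^{3c}\,W_n(cv)^3e^{-3cjv}\le C\,W_n(cv)^3\,v^{-7}(2+j)^{-7}.$$
These gaps therefore contribute at most $C(2+j)^{-2}\big(M\int|\rho^*|^2v^{-7}W_n(cv)^3du\big)^{1/3}$. It remains to sum over $j$. □

**Lemma 9.2.** *Let $\omega$ be nonincreasing on $(0,1]$, with $\omega(s)\ge s^{-1/2}$ and $\sigma=\int_0^1\omega<\infty$. There is a function $\Theta\in C^\infty(\mathbb R)$, of the form $e^{-B}$ on $\mathbb R\setminus\{0\}$, with the following properties. The constants $C_k$ depend only on $k$.*

*(i) $|\Theta|\le1$, and $|\Theta(u)|\le e^{-\omega(|u|)}$ for $0<|u|\le1$.*

*(ii) $\sup_u|\Theta^{(k)}(u)|\le C_k\sigma^k$ and $\Theta^{(k)}(0)=0$ for all $k\ge0$.*

*(iii) $|B^{(k)}(u)|\le C_k\sigma|u|^{-k-1}$, and $B(u)$ is purely imaginary for $|u|\ge4$.*

*The operator $\mathcal T$ defined by $(\mathcal Tf)^*=\Theta f^*$ is injective, and maps real Schwartz functions to real Schwartz functions with zero integral. If $f$ vanishes on $(-\infty,x_0]$, so does $\mathcal Tf$. Each Schwartz seminorm of $\mathcal Tf$ is bounded by a fixed power of $\sigma$ times a fixed continuous seminorm of $f$.*

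*Proof.* Fix a smooth even function $\beta$ with $\mathbf 1_{[-3,3]}\le\beta\le\mathbf 1_{[-4,4]}$. For $\operatorname{Im}z>0$, set
$$b(z)=\frac i\pi\int\frac{\beta(t)}{z-t}dt,\qquad B(z)=\int_0^1\omega(s)\,b(z/s)\frac{ds}s,\qquad\Theta=e^{-B}.$$
The function $b$ is analytic and extends smoothly to the closed half-plane, with $|b^{(k)}(z)|\le C_k(1+|z|)^{-k-1}$. Its real part is the Poisson integral of $\beta$, and $b(-\bar z)=\overline{b(z)}$. Hence $B$ extends smoothly to the real axis away from zero, $\operatorname{Re}B\ge0$, and (iii) holds.

For $0<|u|\le1$,
$$\operatorname{Re}B(u)\ge\int_{|u|/3}^{|u|}\omega(s)\frac{ds}s\ge\omega(|u|),$$
which gives (i).

By (iii) and $\sigma\geq2$, we have $|\Theta^{(k)}(u)|\le C_k\sigma^k\min(1,|u|)^{-2k}|\Theta(u)|$, after enlarging $C_k$. Since $|\Theta(u)|\le\exp(-|u|^{-1/2})$ for $|u|\le1$, the function $\Theta$ extends smoothly at zero and (ii) follows.

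The bounds on the seminorms follow from (ii) and Leibniz's formula. The operator $\mathcal T$ is injective because $\Theta$ vanishes only at zero. It preserves real functions because $\Theta(-u)=\overline{\Theta(u)}$, and $\int\mathcal Tf=0$ because $\Theta(0)=0$.

Finally, by the Paley–Wiener theorem, the Fourier transforms of functions of $\mathbb L^2(\mathbb R_+)$ form the space $H^2$ of the upper half-plane. This space is stable under multiplication by the bounded analytic function $\Theta$. As $\mathcal T$ commutes with translations, the statement on supports follows. □
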